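# Three Sharp Thresholds for the Number of Nonzero Coefficients in Approximate Bilinear Algorithms for Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract** — We ask how short an exact or approximate (APA) bilinear algorithm for multiplication of $n\times n$ matrices can be if it has at most $3n^3+n^{\mu}$ nonzero coefficients in the standard bases. The classical algorithm has $3n^3$. Over any field, the least length is asymptotic to $n^3$ for $\mu<5/2$, to $n^3/3$ for $5/2<\mu<31/12$, and to $n^3/4$ for $31/12<\mu<13/5$. For $\mu>13/5$ it is at most $(1/6+o(1))n^3$. We also construct exact algorithms of length $O(n^{2.72})$ with only $(3+o(1))n^3$ nonzero coefficients.

## INTRODUCTION

Strassen's algorithm [1] saves one multiplication out of eight, but it has 36 nonzero coefficients in place of 24. Smirnov's approximate algorithm for $4\times4$ matrices, which was deliberately simplified, has length 46 and 352 nonzero coefficients in place of 192 (see [2]). Recursion magnifies this cost. For $n=4^g$, the $g$-th tensor power of Smirnov's algorithm has length $n^{2.761\ldots}$ and at least $3(352/3)^g>n^{3.43}$ nonzero coefficients. We ask how many additional coefficients a given saving in length really requires.

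We use approximate algorithms in the sense of Bini et al. [3]. Let $F$ be a field. The symbol $O(x)$ denotes a power series over $F$ without constant term, or an array of such series.

**Definition.** An *APA algorithm of length $T$* for $n\times n$ matrices consists of $n\times n$ matrices $\alpha^t,\beta^t,\gamma^t$, $t=1,\dots,T$, whose entries are Laurent polynomials in $x$ over $F$ and satisfy Brent's equations (see [4])

$$\sum_{t=1}^T\alpha^t_{ij}\,\beta^t_{j'k}\,\gamma^t_{i'k'}=\delta_{ii'}\delta_{jj'}\delta_{kk'}+O(x).\tag{1}$$

The algorithm is *exact* if all entries are constants. Its *weight* $W$ is the number of nonzero entries of the $3T$ matrices, and its *excess* is $E=W-3n^3$.

A nonzero polynomial counts once, however many monomials it has. The polynomial order of the algorithm is not restricted. The classical algorithm has excess zero, and a simple rank argument shows that the excess is never negative.

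As the permitted excess grows, the least length falls in jumps. Our main result locates the first three.

**Theorem 1.** *Let $F$ be any field and let $n\to\infty$. For each row of the table, every APA algorithm with excess $o(n^\mu)$ has length at least $(\lambda-o(1))n^3$. There are exact algorithms with coefficients in $\{-1,0,1\}$, excess $O(n^\mu)$, and length $(\lambda'+o(1))n^3$.*

| $\mu$ | $\lambda$ | $\lambda'$ |
|---|---|---|
| $5/2$ | $1$ | $1/3$ |
| $31/12$ | $1/3$ | $1/4$ |
| $13/5$ | $1/4$ | $1/6$ |

For example, saving one percent of the multiplications requires the same order of excess as saving two thirds of them. A larger excess, still negligible against $n^3$, saves a power of $n$.

**Theorem 2.** *For all $n$ there are exact algorithms with integer coefficients that have*

*(a) excess $O(n^{8/3+\varepsilon})$ and length $O(n^{3-\delta})$, for any fixed $\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$;*

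*(b) excess $o(n^3)$ and length $O(n^{2.72})$.*

The algorithms in (b) are asymptotically shorter than the powers of the algorithm of [2], and asymptotically as sparse as the classical one.

The weight has mostly been studied for fixed small sizes. Dumas et al. [5] found an exact $4\times4$ algorithm of length 48 and weight 624. Reduction of the weight by a change of bases is developed in [6, 7], and [6] proves a lower bound for $2\times2$ algorithms of length 7. Here the bases are the standard ones. A lower bound of order $n^3$ holds even for the wires of depth-two circuits with arbitrary gates (see [8]), but it does not involve the length. We know of no earlier bound that ties the excess to the length for general $n$, and of no earlier algorithm shown to have length $O(n^{3-\delta})$ and weight $O(n^3)$.

Our constructions use Pan's trilinear aggregation, with which he reached length $n^3/3+O(n^2)$ (see the survey [9]). Aggregation along a family of balanced tripartitions, with cross terms simplified by summing an index inside one factor, appears in the work of Solomonik and Bläser [10]. Such tripartitions go back to Coppersmith and Winograd [11]. Our contribution on this side is the choice of families and the count of coefficients. The matching lower bounds are the main new part, and they assume nothing about the form of the algorithm.

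## ALGORITHMS

An exact algorithm expresses the trilinear form $\sum a_{ij}b_{jk}c_{ik}$ as a sum of $T$ products of three linear forms. Its weight is the total number of terms in these linear forms. We use the same language for several independent matrix products.

**Aggregation.** Let $q$ be even, let $N$ be divisible by 3, and put $m=q^{N/3}$. For $l=1,\dots,s$, take a partition $(I_l,J_l,K_l)$ of $\{1,\dots,N\}$ into three sets of size $N/3$. For a word $z\in\{0,\dots,q-1\}^N$, the subword $z_I$ on such a set $I$ takes $m$ values and serves as a matrix index. Put $\chi_l(z)=\prod_{u\in J_l}(-1)^{z_u}$ and

$$a_l(z)=\chi_l(z)\,a^{(l)}_{z_{I_l},z_{J_l}},\qquad b_l(z)=b^{(l)}_{z_{J_l},z_{K_l}},\qquad c_l(z)=\chi_l(z)\,c^{(l)}_{z_{I_l},z_{K_l}}.$$

Let $U_{lpr}=\sum_z a_l(z)b_p(z)c_r(z)$. The forms $U_{lll}$ are $s$ independent products of $m\times m$ matrices, and

$$\sum_l U_{lll}=\sum_z\Big(\sum_l a_l(z)\Big)\Big(\sum_l b_l(z)\Big)\Big(\sum_l c_l(z)\Big)-\sum_{l,p,r\text{ not all equal}}U_{lpr}.\tag{2}$$

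The first sum on the right has length $m^3$ and exactly the classical weight $3sm^3$. We call the terms of the second sum *corrections*.

**Lemma 1.** *Let $X=K_l$, $Y=I_p$, $Z=J_r$. If $X\cap Y\cap Z\ne\emptyset$, then $U_{lpr}=0$. Otherwise put $d_a=|Y\cap Z|$, $d_b=|X\cap Z|$, $d_c=|X\cap Y|$. Then $U_{lpr}$ is a sum of $m^3q^{-d_a-d_b-d_c}$ products whose nonzero coefficients are $\pm1$. The total numbers of these coefficients at the variables $a$, $b$, $c$ are, respectively,*

$$m^3q^{-d_b-d_c},\qquad m^3q^{-d_a-d_c},\qquad m^3q^{-d_a-d_b}.$$

*Proof.* The factor $a_l$ does not depend on the digits in $X$, and $b_p$ does not depend on those in $Y$. The factor $c_r$ depends on the digits in $Z$ only through its sign. Since $q$ is even, summation over a digit in $X\cap Y\cap Z$ gives zero.

If there is no such digit, the three pairwise intersections are disjoint. Fix all digits outside them. Move the signs $(-1)^{z_u}$ from $c_r$ to $a_l$ for $u\in Y\cap Z$, and from $c_r$ to $b_p$ for $u\in X\cap Z$. The three factors now depend only on the digits in $Y\cap Z$, $X\cap Z$, and $X\cap Y$, respectively. The sum over these digits is therefore one product of linear forms with $q^{d_a}$, $q^{d_b}$, and $q^{d_c}$ terms. ∎

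Call the family of partitions *$d$-separated* if $K_l\cap I_p$, $K_l\cap J_p$, and $I_l\cap J_p$ each have at least $d$ elements whenever $l\ne p$. In every correction, at least two of $d_a,d_b,d_c$ are then at least $d$. Hence (2) gives an algorithm for $s$ products with

$$\text{length}\le m^3(1+s^3q^{-2d}),\qquad \text{weight}\le 3sm^3(1+s^2q^{-d}).\tag{3}$$

**Proposition.** *Fix $s\ge3$ and put $\theta_s=\lfloor s^2/3\rfloor/(s(s-1))$. There are exact algorithms with coefficients in $\{-1,0,1\}$, length $(1/s+o(1))n^3$, and excess $O(n^{3-\theta_s})$.*

Since $\theta_3=1/2$, $\theta_4=5/12$, and $\theta_6=2/5$, this gives the algorithms of Theorem 1.

*Proof.* As the $N$ digit positions, take all maps $f$ from $\{1,\dots,s\}$ to the letters $\{I,J,K\}$ whose three fibers differ in size by at most one. Put $I_l=\{f:f(l)=I\}$, and define $J_l,K_l$ likewise. Each $f$ takes different values on exactly $2\lfloor s^2/3\rfloor$ ordered pairs $(l,p)$. The set of maps is invariant under permutations of the arguments and of the letters. So the three parts have equal size, and the family is $d$-separated with

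$$d=\frac{2\lfloor s^2/3\rfloor}{6s(s-1)}\,N,\qquad q^d=m^{\theta_s}.$$

For large $n$, choose the largest even $q$ with $sm\le n$. Then $sm=(1-o(1))n$. Divide the leading $sm\times sm$ submatrices into blocks of size $m$. For each pair $u,v$ of residues modulo $s$, apply (2) to the $s$ block products $A_{l,l+u}B_{l+u,l+v}$. No block of an input or of the output occurs twice in such a batch, so the coefficients stay in $\{-1,0,1\}$. Compute the remaining $o(n^3)$ scalar products classically, which adds no excess. Now apply (3). ∎

**Proof of Theorem 2(a).** Take $q=2$, fix $0<\eta\le1/10$, and put $\kappa=\eta^2/2$. By Hoeffding's inequality for sampling without replacement [12], two independent random sets of size $N/3$ share fewer than $(1/3-\eta)N/3$ elements with probability at most $\exp(-2\eta^2N/3)\le m^{-2\eta^2}$. For large $m$, the union bound gives a $d$-separated family of $\lfloor m^\kappa\rfloor$ partitions with $2^d\ge m^{1/3-\eta}$.

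By (3), any $s\le m^\kappa$ products of size $m$ can thus be computed with length $O(m^3)$ and weight at most $3sm^3(1+m^{2\eta-1/3})$. For bounded $m$ the classical algorithm satisfies the same bounds.

Let $m_0$ be the largest power of two with $m_0^{3+\kappa}\le n^3$. Split $\{1,\dots,n\}$ into intervals of length $m_0$ and at most one interval of each smaller power of two. Cut each Cartesian product of three intervals into cubes whose side is its shortest side. The cubes of side $m$ have total volume $v_m\le 3n^2m$ for $m<m_0$, and $v_{m_0}\le n^3$.

Each cube represents a product of two blocks. Compute these products in batches of $\lfloor m^\kappa\rfloor$, with at most one incomplete batch for each $m$. If a block is repeated in a batch, some coefficients are added together, which does not increase the weight. We obtain

$$T=O\Big(\sum_m (v_mm^{-\kappa}+m^3)\Big)=O(n^3m_0^{-\kappa}),\qquad E\le3\sum_m v_mm^{2\eta-1/3}=O(n^3m_0^{2\eta-1/3}).$$

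Since $m_0$ has order $n^{3/(3+\kappa)}$, it remains to take $\eta$ small. ∎

For part (b), define an *$(s,m,R,w)$-scheme* to be an exact integer algorithm of length at most $R$ for $s$ independent $m\times m$ products, in which the variables of each of the $3s$ matrices carry at most $wm^3$ nonzero coefficients in total.

**Lemma 2.** *For large $N$ divisible by 3 there is an $(s,m,2m^3,1+o(1))$-scheme with $m=2^{N/3}$ and $s=\lfloor1.067^N\rfloor$.*

*Proof.* Let $X_1,\dots,X_g$ be independent uniformly random sets of size $N/3$. For $\varphi:\{0,1\}^g\to[0,\infty)$ and $y_1,\dots,y_g>0$ we have

$$\mathbb E\prod_{u=1}^N\varphi\big(1_{X_1}(u),\dots,1_{X_g}(u)\big)\le (N+1)^g\Phi^N,\qquad \Phi=\sum_{\xi\in\{0,1\}^g}\varphi(\xi)\prod_{i=1}^g\frac{2^{1-\xi_i}y_i^{\xi_i-1/3}}{3}.$$

To see this, put each element into each set independently with probability $1/3$. Then $\Phi^N$ is the expectation of the same product multiplied by $\prod_i y_i^{|X_i|-N/3}$. Each set has its most likely size $N/3$ with probability at least $1/(N+1)$, and conditioning on these events gives the inequality.

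Apply (2) with $q=2$ to $2s$ independent uniformly random partitions. For one correction, consider its length and each of its three coefficient counts from Lemma 1, divided by $m^3$.

If exactly two of $l,p,r$ are equal, two of the sets $X,Y,Z$ are parts of one partition and the third is independent of them. Each count is then at most $2^{-|X_1\cap X_2|}$ for two independent sets. The length is $2^{-|X_2\setminus X_1|}$, where now $X_1$ is the unused part of the repeated partition and $X_2$ is the independent set. If $l,p,r$ are distinct, then $X,Y,Z$ are independent, and we take $\varphi(1,1,1)=0$. All other values of $\varphi$ are 1, except as shown.

| Indices | Quantity | $\varphi=1/2$ at | $y_i$ | $\Phi$ |
|---|---|---|---|---|
| two equal | count | $(1,1)$ | $\frac54,\frac54$ | $\frac{313}{288}(\frac45)^{2/3}<0.937$ |
| two equal | length | $(0,1)$ | $\frac34,\frac32$ | $\frac{65}{72}(\frac89)^{1/3}<0.87$ |
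| distinct | count | two of the points with two ones | all $\frac32$ | $\frac{70}{81}<0.87$ |
| distinct | length | all three points with two ones | all $\frac32$ | $\frac{131}{162}<0.81$ |

There are $O(s^2)$ corrections of the first kind and $O(s^3)$ of the second. The numbers $0.937\cdot1.067$, $0.87\cdot1.067^2$, and $0.81\cdot1.067^3$ are less than 1. So the corrections have expected total length $o(m^3)$ and expected total weight $o(sm^3)$. By Markov's inequality, some family satisfies both estimates.

Charge each coefficient of a correction to the matrix product to which its variable belongs. Keep the $s$ least charged products and set the other variables to zero. Each product that is kept has charge $o(m^3)$. ∎

**Proof of Theorem 2(b).** Apply an $(s,m,R,w)$-scheme to matrices whose entries are $m'\times m'$ blocks. Compute the resulting block products in batches of $s$ by an $(s,m',R',w')$-scheme, filling an incomplete batch with zeros. Each outer coefficient produces at most $w'm'^3$ coefficients. The result is an $(s,mm',\lceil R/s\rceil R',ww')$-scheme. For fixed $g$, Lemma 2 therefore yields an

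$$\big(s,\ m^g,\ s(3m^3/s)^g,\ 1+o(1)\big)\text{-scheme}.$$

Here $s$ has order $m^\kappa$, where now $\kappa=3\log_2 1.067>0.28$. Fix $g$ with $\kappa g/(g+\kappa)>0.28$. Given a large $n$, take the largest admissible $N$ with $sm^g\le n$, so that $n$ has order $m^{g+\kappa}$.

Put $r=\lceil n/m^g\rceil\ge s$ and pad the matrices with zeros to size $rm^g=(1+o(1))n$. Compute the $r^3$ block products in $\lceil r^3/s\rceil$ batches. The weight is at most $(3+o(1))n^3$, and the length is $O(n^3/s^g)=O(n^{2.72})$. ∎

## LOWER BOUNDS

**Theorem 3.** *Every APA algorithm for $n\times n$ matrices over any field has $E\ge0$ and satisfies*

$$T\ge n^3-16E\sqrt n,\tag{4}$$

$$T\ge \frac{n^3}{4+1024E^2/n^5}.\tag{5}$$

*For all integers $s\ge2$ and $1\le h\le n$, it also satisfies*

$$(s-1)T\ge n^3-32E\sqrt{n/h}-3h^3n^2-s\,n^{2s/(s-1)}h^{s/2}.\tag{6}$$

We first assign most terms $a_{ij}b_{jk}$ to individual multiplications of the algorithm. Two terms assigned to the same multiplication produce a vector in a space of small dimension. This limits how many terms can share a multiplication.

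**Regular triples.** Linear algebra is over $F((x))$ unless stated otherwise. Let $e_{ik}$ be the matrix units. For $j'=j$, equations (1) read

$$\sum_t\alpha^t_{ij}\beta^t_{jk}\,\gamma^t=e_{ik}+O(x).\tag{7}$$

For fixed $j$, the $n^2$ right-hand sides are linearly independent. Consequently,

$$\text{for each }j,\text{ the }T\text{ vectors }(\alpha^t_{ij}\beta^t_{jk})_{i,k}\text{ span }F((x))^{n^2}.\tag{8}$$

In particular, $T\ge n^2$, and column $j$ of $\alpha^t$ is nonzero for at least $n^2$ values of $t$. By the symmetry of (1), the same holds for every row and every column of $\alpha^t$, $\beta^t$, and $\gamma^t$. Each of the three families thus has at least $n^3$ nonzero entries, and $E\ge0$.

For a pair $(t,j)$, let $u$ and $v$ be the numbers of nonzero entries in column $j$ of $\alpha^t$ and in row $j$ of $\beta^t$. The pair *covers* the $uv$ triples $(i,j,k)$ with $\alpha^t_{ij}\beta^t_{jk}\ne0$. Call it *simple* if $uv=1$ and *compound* if $uv>1$.

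By (8), there are at least $n^3$ pairs of these two kinds. The sum of $u+v$ over them is at most $2n^3+E$, so the sum of $u+v-2$ is at most $E$. Since $u+v\ge3$ for a compound pair, we obtain

$$\#\{\text{simple pairs}\}\le n^3+E,\qquad \#\{\text{compound pairs}\}\le E,\qquad \sum_{\text{compound}}(u+v)\le3E.\tag{9}$$

Fix a real number $\rho\ge1$. Call a compound pair *thin* if $\min(u,v)<\rho$, and *thick* otherwise. A triple $(i,j,k)$ is *regular*, with *home* $t$, if

1. it is covered by exactly one simple pair, namely $(t,j)$;
2. it is covered by no thin pair;
3. $\alpha^t_{ij}$ is the only nonzero entry in row $i$ of $\alpha^t$.

We call $j$ the *middle index* of the triple and $(i,k)$ its *output*.

**Lemma 3.** *At least $n^3-8\rho E$ triples are regular. Distinct regular triples with the same home have distinct middle indices and distinct outputs.*

*Proof.* A simple pair contributes a multiple of a unit vector to (8). There are at most $E$ compound pairs, so the simple pairs cover at least $n^3-E$ distinct triples. By (9), they cover at most $2E$ triples more than once. Thus condition 1 fails for at most $3E$ triples.

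A thin pair covers at most $\rho(u+v)$ triples, so condition 2 fails for at most $3\rho E$ triples.

The matrices $\alpha^t$ together have at least $n^3$ nonzero rows and at most $n^3+E$ nonzero entries. Hence at most $2E$ of these entries are not alone in their row. Each of them spoils at most one triple that satisfies condition 1. In total, at most $(5+3\rho)E\le8\rho E$ triples are lost.

A simple pair covers only one triple, so triples with the same home have different $j$. By condition 3, they then have different $i$. ∎

**The rank argument.** Let $V_j$ be the span of the matrices $\gamma^t$ for which $(t,j)$ is thick, and put $D_j=\dim V_j$. A thick pair has $u+v\ge2\rho$, so (9) gives

$$\sum_jD_j\le 2E/\rho.\tag{10}$$

For a regular triple $\tau=(i,j,k)$ with home $t$, put $w_\tau=\alpha^t_{ij}\beta^t_{jk}\ne0$. All other nonzero terms of (7) come from thick pairs. Therefore

$$w_\tau\gamma^t\equiv e_{ik}+O(x)\pmod{V_j}.\tag{11}$$

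At each home, order the regular triples so that the lowest exponent of $x$ in $w_\tau$ does not increase, breaking ties arbitrarily. Write $\tau\prec\tau'$ if the two triples have the same home and $\tau$ comes first. In this case $w_\tau/w_{\tau'}$ is a power series.

For each output $\pi$, define a simple graph $\Gamma_\pi$ on $\{1,\dots,n\}$. Whenever $\tau\prec\tau'$ and $\tau$ has output $\pi$, join the middle indices of $\tau$ and $\tau'$.

**Lemma 4.** *For every $S\subseteq\{1,\dots,n\}$, at most $2\sum_{j\in S}D_j$ of the graphs $\Gamma_\pi$ have an edge inside $S$.*

*Proof.* Put $V=\sum_{j\in S}V_j$. Suppose that $\tau\prec\tau'$ gives an edge of $\Gamma_\pi$ inside $S$, and let $\pi'\ne\pi$ be the output of $\tau'$. Multiply (11) for $\tau'$ by the power series $w_\tau/w_{\tau'}$ and subtract it from (11) for $\tau$. The left-hand sides cancel. Thus $V$ contains a vector

$$f_\pi=e_\pi-\zeta e_{\pi'}+O(x),\qquad \zeta\in F.$$

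Choose one such vector for each $\pi$ in question. From their constant terms select a basis, over $F$, of the span of all these constant terms. The corresponding vectors $f_\pi$ are independent over $F((x))$, so the basis has at most $\dim V$ elements. Their supports together contain at most $2\dim V$ positions. Every $\pi$ in question is one of these positions, because the constant term of $f_\pi$ is nonzero at $\pi$. ∎

**Proof of (4) and (5).** Let $\sigma_t$ be the number of regular triples with home $t$. A pair $\tau\prec\tau'$ with a given set $\{j,j'\}$ of middle indices is determined by the output and the middle index of $\tau$. By Lemma 4, there are at most $4(D_j+D_{j'})$ such pairs. Summing over $\{j,j'\}$, and using (10) and Lemma 3, we get

$$\sum_t\binom{\sigma_t}{2}\le \frac{8nE}{\rho},\qquad n^3-8\rho E\le\sum_t\sigma_t\le n^3.$$

Since $\sigma-\binom\sigma2\le1$ for every integer $\sigma\ge0$, the choice $\rho=\sqrt n$ gives (4).

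If $0<E\le n^3/16$, choose $\rho=n^3/(16E)$. Then $\sum\sigma_t\ge n^3/2$ and $\sum\sigma_t^2\le n^3+256E^2/n^2$, and (5) follows from the Cauchy–Schwarz inequality. For $E=0$ it follows from (4), and for $E>n^3/16$ it follows from $T\ge n^2$. ∎

**Proof of (6).** Take $\rho=\sqrt{n/h}$. Let $Z_\pi$ be the set of vertices of degree at least $h$ in $\Gamma_\pi$. Call $\pi$ *heavy* if $|Z_\pi|\ge h$ or if $\Gamma_\pi$ has a matching with $h^2$ edges. Otherwise call it *light*.

We first bound the number of heavy outputs. Let $S_1$ and $S_2$ be independent random sets, each containing every index independently with probability $1/h$, and put $S=S_1\cup S_2$. Note that $1-(1-1/r)^r>0.6$ for every positive integer $r$.

If $|Z_\pi|\ge h$, then $S_1$ contains a vertex of $Z_\pi$ with probability above $0.6$. Given such a vertex, $S_2$ contains a neighbor of it with probability above $0.6$. If there is a matching with $h^2$ edges, then $S_1$ contains one of them with probability above $0.6$. In either case $S$ contains an edge of $\Gamma_\pi$ with probability above $1/3$.

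By Lemma 4 and (10), the expected number of graphs with an edge inside $S$ is at most $8E/(\rho h)$. Hence at most $24E/(\rho h)$ outputs are heavy. Discard the $n$ triples of each heavy output.

Now let $\pi$ be light. The graph $\Gamma_\pi-Z_\pi$ has degrees less than $h$, and a maximal matching in it has fewer than $h^2$ edges. So it has at most $2h^3$ non-isolated vertices. Discard the triples with output $\pi$ whose middle index is one of these vertices or lies in $Z_\pi$. This removes at most $3h^3$ triples for each $\pi$.

The number of regular triples that remain is at least

$$n^3-8\rho E-\frac{24nE}{\rho h}-3h^3n^2=n^3-32E\sqrt{n/h}-3h^3n^2.\tag{12}$$

If a remaining triple $\tau$ has output $\pi$, then $|Z_\pi|<h$, and every $\tau'$ with $\tau\prec\tau'$ has its middle index in $Z_\pi$.

At each home, divide the remaining triples into disjoint chains $\tau_1\prec\dots\prec\tau_s$, leaving at most $s-1$ triples unused. Let $G$ be the total number of chains. Then (12) is at most $(s-1)T+sG$, and it suffices to prove

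$$G^{\,s-1}\le n^{2s}h^{s(s-1)/2}.\tag{13}$$

Assume $G>0$ and choose a chain uniformly at random. Let $\pi_p$ and $j_p$ be the output and the middle index of its $p$-th triple, and let $H$ denote Shannon entropy. The chains are disjoint, so each pair $(\pi_p,j_p)$ determines the chain. Since $j_{p+1},\dots,j_s\in Z_{\pi_p}$, the tuple $(\pi_p,j_{p+1},\dots,j_s)$ takes at most $n^2h^{s-p}$ values. Therefore

$$\begin{aligned}H(j_p\mid j_{p+1},\dots,j_s)&\ge H(j_p\mid \pi_p,j_{p+1},\dots,j_s)\\&=\log G-H(\pi_p,j_{p+1},\dots,j_s)\\&\ge\log G-2\log n-(s-p)\log h.\end{aligned}$$

The left-hand sides for $p=1,\dots,s$ add up to $H(j_1,\dots,j_s)\le\log G$. This gives (13) and completes the proof of Theorem 3. ∎

**Proof of Theorem 1.** The algorithms were given in the Proposition. The lower bound in the first row follows from (4). For the other two rows, fix $0<\varepsilon<1$.

If $E=o(n^{31/12})$, apply (6) with $s=4$ and $h=\lfloor\varepsilon n^{1/6}\rfloor$. It gives $3T\ge(1-4\varepsilon^2-o(1))n^3$.

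If $E=o(n^{13/5})$, apply (6) with $s=5$ and $h=\lfloor\varepsilon n^{1/5}\rfloor$. It gives $4T\ge(1-5\varepsilon^{5/2}-o(1))n^3$.

Letting $\varepsilon\to0$ finishes the proof. ∎

## DISCUSSION

On the three levels $n^3$, $n^3/3$, and $n^3/4$, approximation gives no advantage in the leading term. Exact algorithms with coefficients in $\{-1,0,1\}$ are as short as APA algorithms of any polynomial order. The lower bounds also hold when the matrices $\gamma^t$ are allowed to be dense, since the proof works with $E$ replaced by the number of nonzero entries of all $\alpha^t$ and $\beta^t$ minus $2n^3$.

We have not proved that the level $n^3/6$ is optimal. The Proposition gives further algorithms at the exponents $3-\theta_s$, which tend to $8/3$, and we do not know whether these exponents are true thresholds. Theorems 1 and 2 place the infimum of the exponents $\mu$ for which excess $n^\mu$ permits length $o(n^3)$ between $13/5$ and $8/3$.

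Without a restriction on the weight, length $n^{9/4+o(1)}$ is attainable over the complex numbers (see [13]). By (5), this length requires excess at least $n^{23/8-o(1)}$. It remains open whether it is compatible with excess $o(n^3)$.

The weight counts the coefficients as they stand in the table of an algorithm, so it does not reflect savings from common subexpressions. Our results are also asymptotic. For $n=4$ and $T=46$, inequality (4) gives only $W\ge193$, and it does not decide whether the 352 coefficients of [2] can be reduced.
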